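\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}

\title{When Words and Actions Agree: A Direct Proof of the
Characterization of Rationalizable Elicited Beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probability reported by a large language model (LLM) helps explain its
decisions only if the model acts as though it believes the report.
\citet{yamin2026} showed that reports and decisions can be attributed to a
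perturbed utility maximizer exactly when they satisfy conditional independence
and cyclic monotonicity. Their proof obtains a convex potential from
Rockafellar's theorem and turns it into a regularizer by Fenchel duality. We
give a self-contained proof, shorter than a page, that uses neither result. The
regularizer is written down directly: each lottery over actions costs the most
that a queue of agents could gain by receiving it. One identity bounds this
cost, and a second shows that the observed choices are optimal. The argument
covers every utility function and every set of reported beliefs, finite or
infinite. It also shows that the regularizer is finite on the whole simplex,
which the theorem asserts and conjugation does not guarantee.
\end{abstract}

\section{Introduction}

An LLM can be asked how likely a patient is to have a disease and, in a separate
conversation, what should be done for that patient. When can the first answer be
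read as the belief behind the second? \citet{yamin2026} answer with two tests.
The action must carry no information about the true state beyond what the report
carries, and the choice probabilities must be cyclically monotone in the
expected utilities computed from the report. Their main theorem (Proposition~5
of their paper) says that these tests are complete. Data pass both exactly when
they could have come from an agent who believes the report and maximizes
expected utility minus a convex regularizer.

The difficulty lies in producing the regularizer. The existing proof does so
indirectly. It invokes Rockafellar's theorem to obtain a convex function of
utility vectors, takes its conjugate, and inverts a subdifferential. Even then a
step remains, because the conjugate can be infinite on part of the simplex while
the theorem promises a real-valued function.

We define the regularizer in one line, as a supremum of affine functions indexed
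by all finite lists of reported beliefs. Suprema over lists go back to
\citet{rockafellar1966}, who ties every list to a fixed base point. Here no base
point is needed. Expected utilities are bounded, so cyclic monotonicity bounds
all the lists at all the lotteries at once. What remains is to observe that
putting one more belief in front of a list gives another list.

The resulting proof uses only finite sums, the definition of conditional
independence, and the convexity of a supremum of affine functions. As a
by-product, it identifies the smallest nonnegative regularizer that fits the
data.

\section{Related Work}

\textbf{Beliefs of language models:} The theorem and its framework are due to
\citet{yamin2026}. \citet{smolin2026} draw on the same conditions to motivate a
latent-belief model of LLM behavior, and \citet{andrews2026} proposes using
representation theorems to evaluate and regularize models. Our concern is only
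with the proof of the characterization.

\textbf{Perturbed utility:} The choice model was developed by
\citet{hofbauer2002} and \citet{fudenberg2015}, among others.
\citet{fosgerau2023} relate it to cyclic monotonicity for continuous choice
rules defined at every utility vector. Like \citet{yamin2026}, they combine
Rockafellar's theorem with conjugate duality
\citep[Theorems 24.8 and 23.5]{rockafellar1970}. Both papers prove the necessity
of cyclic monotonicity by a telescoping sum, which we keep. We also keep, in
compressed form, the factorization by which \citet{yamin2026} handle conditional
independence.

\textbf{Potentials from chains:} The idea of proving optimality by extending a
chain is Rockafellar's. \citet{rochet1987} and \citet{ruschendorf1996} carried
it to general costs; see \citet[Theorem 7]{depascale2023} for a concise account.
\citet{artstein2020} give a different proof through Zorn's lemma and a
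boundedness condition on paths with fixed endpoints. For finite costs that
condition is checked by closing the path into a cycle
\citep[Section 2.2.2]{depascale2023}, and our bound is obtained in the same way.
In revealed preference theory, cyclic monotonicity characterizes quasilinear
demand \citep{brown2007,lanier2024}, and it is customary to build the utility
directly on the objects of choice, as in \citet{afriat1967}. We follow that
custom.

\textbf{Chains without a base point:} The closest precedent for our construction
comes from fair division. \citet{halpern2019} show that the least subsidies
removing envy are the weights of heaviest paths with a free endpoint, the empty
path included; see also \citet{brustle2019}. Their graph is finite, and their
subsidies are defined only at its vertices. Apart from the empty list, our
formula is also the infinite-order Fitzpatrick function of \citet{bartz2007}
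with its second argument set to zero. We therefore claim no novelty for the
expression itself. Our contribution is to observe that on the simplex it is
uniformly bounded, however many beliefs are reported, and that it can replace
all of the convex analysis in the characterization.

\section{Methodology}

\subsection{Decision-Theoretic Setting}

Let $\Theta$ be a finite set of states and $\cA$ a finite set of actions. We
call elements of $\Delta(\cA)$ \emph{lotteries}. The environment fixes a joint
distribution of a context $X$ and a state $\theta$. Elicitation assigns a belief
$P_E(\cdot\mid x)\in\Delta(\Theta)$ to each context $x$. Write
$B:=P_E(\cdot\mid X)$, and let $\cB$ be the set of beliefs reported as $x$
ranges over the support of $X$. We do not assume that $\cB$ is finite, closed or
convex.

The experimenter observes the distribution $\PP$ of $(B,\theta,A)$, where $A$ is
the action taken. The observed choice rule $q:\cB\to\Delta(\cA)$ is given by
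$q_a(b):=\PP(A=a\mid B=b)$. For a utility function $u:\cA\times\Theta\to\RR$,
put
\[
v_a(b):=\sum_{\theta\in\Theta}b_\theta\,u(a,\theta),
\qquad R:=\max u-\min u .
\]
The utility is \emph{non-degenerate} if $v_a-v_{a'}$ is non-constant on $\cB$
for some actions $a,a'$.

\begin{definition}\label{def:agent}
A perturbed utility maximizer with utility $u$ and subjective belief $P_S=P_E$
is given by a convex regularizer $C:\Delta(\cA)\to\RR$ and a measurable rule
$r:\cB\to\Delta(\cA)$ such that
\[
r(b)\in\argmax_{\lambda\in\Delta(\cA)}\{\lambda\cdot v(b)-C(\lambda)\}
\qquad\text{for all } b\in\cB .
\]
It acts according to $\Pr(A=a\mid X,\theta)=r_a(B)$. It rationalizes $\PP$ if
the resulting distribution of $(B,\theta,A)$ is $\PP$.
\end{definition}

This is the class in the theorem of \citet{yamin2026}, in which $C$ need not be
strictly convex. As in their proof, the agent's lottery depends on the context
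only through its belief. Remark~\ref{rem:ties} shows that the theorem needs this
convention.

\subsection{Characterizing Rationalizable Beliefs}

\paragraph{The two conditions.}
Conditional independence, $A\indep\theta\mid B$, means that
$\PP(A=a\mid B,\theta)=q_a(B)$ almost surely for each $a$. For the second
condition, consider a finite list $L=(b_1,\dots,b_M)$ of beliefs in $\cB$, with
repetitions allowed, and abbreviate $q_m:=q(b_m)$ and $v_m:=v(b_m)$. The rule
$q$ is \emph{cyclically monotone} with respect to $v$ if every nonempty list
satisfies
\begin{equation}\label{eq:cm}
S_L:=\sum_{m=1}^{M}q_m\cdot(v_m-v_{m+1})\ \ge\ 0,
\qquad v_{M+1}:=v_1 .
\end{equation}
Conditional probabilities are determined only up to null sets, so the condition
is required of some version of $q$. Measurability always refers to completed
distributions.

\begin{proposition}[Joint characterization; \citealp{yamin2026}]
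\label{prop:main}
Fix any utility function $u$. Some perturbed utility maximizer with utility $u$
and subjective belief $P_S=P_E$ rationalizes $\PP$ if and only if
$A\indep\theta\mid B$ and $q$ is cyclically monotone with respect to $v$.

In particular, $\PP$ is rationalized by such an agent with a non-degenerate
utility if and only if $A\indep\theta\mid B$ and $q$ is cyclically monotone with
respect to the index $v$ of some non-degenerate utility.
\end{proposition}

\paragraph{The regularizer.}
The complete proof is in Appendix~\ref{app:main}. It takes as regularizer
\begin{equation}\label{eq:C}
C_*(\lambda):=\sup_L G_L(\lambda),
\qquad
G_L(\lambda):=(\lambda-q_1)\cdot v_1+(q_1-q_2)\cdot v_2+\dots
+(q_{M-1}-q_M)\cdot v_M ,
\end{equation}
where $L$ ranges over all finite lists and the empty list has $G_L=0$.

To see why this works, picture a queue of agents with beliefs $b_1,\dots,b_M$,
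each holding the lottery it was observed to choose. Hand $\lambda$ to the first,
let each pass its old lottery to the next, and discard the last lottery $q_M$.
The queue gains $G_L(\lambda)$ in total expected utility. Had the first agent
received $q_M$ instead of $\lambda$, the trade would have been a cycle, which by
\eqref{eq:cm} cannot have positive gain. So no queue gains more than $R$. Now
price each lottery at the most that any queue can gain from it. An agent who
buys $\lambda$ and sells its own lottery to a queue is just the head of a longer
queue, and so makes no profit.

\begin{remark}[Ties]\label{rem:ties}
With a strictly convex regularizer, the belief determines the optimal lottery.
With a merely convex one, this has to be part of the model, as it is in the
necessity argument of \citet{yamin2026}. Otherwise conditional independence can
fail. Let $\Theta=\cA=\{0,1\}$, $u(a,\theta)=\mathbf 1[a=\theta]$ and $C=0$, and
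let $X=(\theta,Z)$ consist of two independent fair bits. When $Z=1$, the agent
is sure of state $1$ and plays $1$. When $Z=0$, it holds the uniform belief, is
indifferent, and plays $\theta$. The utility is non-degenerate and every choice
is optimal, yet the action reveals the state given the uniform belief. The
sufficiency direction holds with or without the convention, since the agent we
construct obeys it.
\end{remark}

\section{Results}

\paragraph{The smallest regularizer.}
The function $C_*$ involves no arbitrary choice, and it has an intrinsic
description. This description is not used in the proof of
Proposition~\ref{prop:main}.

\begin{proposition}[Minimality and continuity]\label{prop:least}
Let $q$ be cyclically monotone with respect to $v$. Among all functions
$C:\Delta(\cA)\to[0,\infty)$ for which $q(b)$ maximizes
$\lambda\cdot v(b)-C(\lambda)$ at every $b\in\cB$, the function $C_*$ is
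pointwise the smallest. Moreover, $0\le C_*\le R$ and
$|C_*(\lambda)-C_*(\lambda')|\le\frac R2\|\lambda-\lambda'\|_1$.
\end{proposition}

\begin{remark}[Null sets]
It is enough to know \eqref{eq:cm} on a set of beliefs of probability one. Build
$C_*$ from lists in that set. Because $C_*$ is continuous, an optimal lottery
exists at each remaining belief, and selecting one alters $q$ only on a null
set.
\end{remark}

\begin{example}\label{ex:two}
Let $\Theta=\cA=\{0,1\}$ and $u(a,\theta)=\mathbf 1[a=\theta]$. Suppose the
reported probability of state $1$ is either $0$ or $1$, with choices
$q(0)=(\frac34,\frac14)$ and $q(1)=(\frac14,\frac34)$. Then
\[
C_*(1-t,t)=\max\{0,\ \tfrac14-t,\ t-\tfrac34\}.
\]
Indeed, the three terms come from the lists of length at most one. Their maximum
already makes both choices optimal, so by Proposition~\ref{prop:least} longer
lists add nothing.
\end{example}

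\paragraph{Comparison with the duality proof.}
With its citations unpacked, the sufficiency argument of \citet{yamin2026} has
four steps:
\begin{enumerate}
\item fix a base belief and define a potential $W$ on $\RR^{\cA}$ by chains tied
to it;
\item use cyclic monotonicity to show that $W$ is finite at the base point;
\item extend chains to show that $q(b)\in\partial W(v(b))$;
\item pass to the conjugate $W^*$, invert the subdifferential, and restrict
$W^*$ to the simplex.
\end{enumerate}
A fifth step is needed to make the result real-valued. In Example~\ref{ex:two},
the potential $W(w)=\max\{q(0)\cdot w,\ q(1)\cdot w\}$ has the required
subgradients. Taking $w=(0,s)$ with $s\to\pm\infty$ shows that
$W^*(1-t,t)=+\infty$ for every $t\notin[\frac14,\frac34]$. Rockafellar's
explicit potential has the same two slopes, and hence the same defect. The gap
can be repaired by restricting the supremum in the conjugate to the vectors
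$v(b)$ and checking finiteness and optimality again.

Our argument has three steps: define $C_*$, bound it, and extend a list. It has
no intermediate potential, base point, conjugate or subdifferential. The single
bound $G_L\le R$ does the work of both the second and the fifth step.

\paragraph{Comparison with the classical chain proof.}
One could also avoid conjugation by running Rockafellar's construction with the
roles of $q$ and $v$ exchanged. That variant still selects a base point, and it
proves finiteness in two stages: at the base point by cyclic monotonicity, and
elsewhere by a bound on the slopes. Formula \eqref{eq:C} removes the selection
and merges the two stages. This saving is smaller than the saving over the
duality proof, and the chain-extension step is common to all three arguments.

\section{Discussion and Conclusions}

The characterization of rationalizable elicited beliefs has two separate parts.
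Conditional independence says that the choice rule, together with the
environment, determines the observed distribution. Cyclic monotonicity says that
the choice rule is optimal for some regularizer, and
Proposition~\ref{prop:least} shows that \eqref{eq:C} is the smallest nonnegative
one. Neither part requires duality. The interpretation of the theorem is
unchanged: a model that passes the tests behaves like an agent who believes its
reports, which leaves open how the model reaches its decisions internally.

\begin{thebibliography}{99}

\bibitem[Afriat(1967)]{afriat1967}
S.~N. Afriat.
The construction of utility functions from expenditure data.
\emph{International Economic Review}, 8:67--77, 1967.

\bibitem[Andrews(2026)]{andrews2026}
I.~Andrews.
Revealed rationality: Label-free evaluation and regularization from
representation theorems. arXiv:2608.05015, 2026.

\bibitem[Artstein-Avidan et~al.(2020)]{artstein2020}
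S.~Artstein-Avidan, S.~Sadovsky, and K.~Wyczesany.
A Rockafellar-type theorem for non-traditional costs. arXiv:2011.13263, 2020.

\bibitem[Bartz et~al.(2007)]{bartz2007}
S.~Bartz, H.~H. Bauschke, J.~M. Borwein, S.~Reich, and X.~Wang.
Fitzpatrick functions, cyclic monotonicity and Rockafellar's antiderivative.
\emph{Nonlinear Analysis}, 66:1198--1223, 2007.

\bibitem[Brown and Calsamiglia(2007)]{brown2007}
D.~J. Brown and C.~Calsamiglia.
The nonparametric approach to applied welfare analysis.
\emph{Economic Theory}, 31, 2007.

\bibitem[Brustle et~al.(2019)]{brustle2019}
J.~Brustle, J.~Dippel, V.~V. Narayan, M.~Suzuki, and A.~Vetta.
One dollar each eliminates envy. arXiv:1912.02797, 2019.

\bibitem[De~Pascale et~al.(2023)]{depascale2023}
L.~De~Pascale, A.~Kausamo, and K.~Wyczesany.
60 years of cyclic monotonicity: a survey. arXiv:2308.07682, 2023.

\bibitem[Fosgerau and Rehbeck(2023)]{fosgerau2023}
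M.~Fosgerau and J.~Rehbeck.
Nontransitive preferences and stochastic rationalizability: A behavioral
equivalence. arXiv:2304.14631, 2023.

\bibitem[Fudenberg et~al.(2015)]{fudenberg2015}
D.~Fudenberg, R.~Iijima, and T.~Strzalecki.
Stochastic choice and revealed perturbed utility.
\emph{Econometrica}, 83:2371--2409, 2015.

\bibitem[Halpern and Shah(2019)]{halpern2019}
D.~Halpern and N.~Shah.
Fair division with subsidy.
In \emph{Symposium on Algorithmic Game Theory (SAGT)}, 2019.

\bibitem[Hofbauer and Sandholm(2002)]{hofbauer2002}
J.~Hofbauer and W.~H. Sandholm.
On the global convergence of stochastic fictitious play.
\emph{Econometrica}, 70:2265--2294, 2002.

\bibitem[Lanier et~al.(2024)]{lanier2024}
J.~Lanier, M.~Polisson, and J.~K.-H. Quah.
Revealed preference with optimal transport: money pumps, bounded rationality,
and preference recovery. arXiv:2404.04843, 2024; revised 2026.

\bibitem[Rochet(1987)]{rochet1987}
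J.-C. Rochet.
A necessary and sufficient condition for rationalizability in a quasi-linear
context. \emph{Journal of Mathematical Economics}, 16:191--200, 1987.

\bibitem[Rockafellar(1966)]{rockafellar1966}
R.~T. Rockafellar.
Characterization of the subdifferentials of convex functions.
\emph{Pacific Journal of Mathematics}, 17:497--510, 1966.

\bibitem[Rockafellar(1970)]{rockafellar1970}
R.~T. Rockafellar.
\emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[R\"uschendorf(1996)]{ruschendorf1996}
L.~R\"uschendorf.
On $c$-optimal random variables.
\emph{Statistics \& Probability Letters}, 27:267--270, 1996.

\bibitem[Smolin and Wilder(2026)]{smolin2026}
A.~Smolin and B.~Wilder.
Beliefs and behavior in language models. arXiv:2609.07943, 2026.

\bibitem[Yamin et~al.(2026)]{yamin2026}
K.~Yamin, J.~Tang, S.~Cortes-Gomez, A.~Sharma, E.~Horvitz, and B.~Wilder.
When agents say one thing and do another: Validating elicited beliefs from LLMs.
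arXiv:2602.06286, 2026.

\end{thebibliography}

\newpage
\appendix
\section*{Appendix}
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

\begin{proof}
The environment fixes the distribution of $(B,\theta)$. An agent with rule $r$
therefore reproduces $\PP$ exactly when $\PP(A=a\mid B,\theta)=r_a(B)$ almost
surely for each $a$. Conditioning on $B$ shows that this holds exactly when $r$
is a version of $q$ and $A\indep\theta\mid B$. It remains to prove that a rule
$q$ is cyclically monotone if and only if some convex $C:\Delta(\cA)\to\RR$
makes it optimal, that is,
\begin{equation}\label{eq:opt}
(\lambda-q(b))\cdot v(b)\ \le\ C(\lambda)-C(q(b))
\qquad\text{for all } b\in\cB,\ \lambda\in\Delta(\cA).
\end{equation}
For a list $L=(b_1,\dots,b_M)$, recall that
$G_L(\lambda)=\sum_{m=1}^M(q_{m-1}-q_m)\cdot v_m$ with $q_0:=\lambda$. If
$M\ge1$, collecting the terms in each $q_m$ gives
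\begin{equation}\label{eq:close}
G_L(\lambda)=(\lambda-q_M)\cdot v_1-S_L .
\end{equation}

\emph{Necessity.} Suppose \eqref{eq:opt} holds. Applying it to each term of
$G_L$ and telescoping gives
\begin{equation}\label{eq:tele}
G_L(\lambda)\le C(\lambda)-C(q_M).
\end{equation}
At $\lambda=q_M$, by \eqref{eq:close}, this says $S_L\ge0$.

\emph{Sufficiency.} Suppose every $S_L\ge0$, and let $C_*=\sup_L G_L$. The empty
list gives $C_*\ge0$. Both $\lambda\cdot v_1$ and $q_M\cdot v_1$ are averages of
values of $u$, so \eqref{eq:close} gives $C_*\le R$. Thus $C_*$ is real-valued,
and it is convex because each $G_L$ is affine. Putting a belief $b$ in front of
a list $L$ gives
\[
(\lambda-q(b))\cdot v(b)+G_L(q(b))=G_{(b,L)}(\lambda)\le C_*(\lambda).
\]
Taking the supremum over $L$ yields \eqref{eq:opt} for $C_*$.

Both directions keep $u$ fixed, so the statement about non-degenerate utilities
follows.
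\end{proof}

\subsection{Proof of Proposition~\ref{prop:least}}

\begin{proof}
We have just shown that $C_*$ satisfies \eqref{eq:opt} and that
$0\le C_*\le R$. Let $C\ge0$ be any function satisfying \eqref{eq:opt}.
Inequality \eqref{eq:tele} did not use convexity, and it gives $G_L\le C$ for
every nonempty list. The empty list has $G_L=0\le C$. Hence $C_*\le C$.

For a nonempty list, $G_L(\lambda)-G_L(\lambda')=(\lambda-\lambda')\cdot v_1$.
The coordinates of $\lambda-\lambda'$ sum to zero, and those of $v_1$ lie within
$R/2$ of $(\max u+\min u)/2$. Therefore
$G_L(\lambda)\le G_L(\lambda')+\frac R2\|\lambda-\lambda'\|_1$, which also holds
for the empty list. Taking suprema, and then exchanging $\lambda$ and
$\lambda'$, gives the Lipschitz bound.
\end{proof}

\end{document}
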